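# Depth versus Efficiency of Hierarchies in Large Energy Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much energy-efficiency a hierarchy among selfish transmitters can recover in a large CDMA uplink, and how many levels this takes. Each user chooses his power once, after observing the earlier levels without error. Powers are unconstrained, equilibria are pure and subgame perfect, and the common efficiency function has decreasing elasticity. The receiver uses single-user decoding, charges no price, and commits to a deterministic rule for deciding who moves next. Let $N$ be the spreading factor. Below the critical load, hierarchies fixed in advance gain $O(1/N)$ whatever their depth, whereas the best equilibrium of an adaptive hierarchy with $L\ge2$ levels gains $\Theta(N^{-2^{2-L}})$ for every user. At every load there is a sharp threshold at $\log_2\log N+O(1)$ levels. Below it, hierarchy brings asymptotically nothing. Above it, the best equilibrium welfare is asymptotically that of unlimited depth, which we characterize exactly. In the light-load limit it closes three quarters of the gap between the non-cooperative and centralized solutions, for every efficiency function considered. With a linear number of levels, a unique equilibrium closes two thirds of this gap and keeps a constant fraction of the centralized welfare at all loads.

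## I. Introduction

We consider a decentralized multiple access channel in which each transmitter selects his power so as to maximize the number of bits he delivers per joule. This game goes back to [2]. Its Nash equilibrium (NE) is inefficient, and the equilibrium powers diverge as the load approaches a critical value. Pricing [3] and repeated play [4] are two remedies. The first modifies the utilities and the second requires a lasting interaction.

Lasaulce, Hayel, El Azouzi and Debbah [1] proposed hierarchy as a remedy which needs neither. They showed that when one user moves before the others, all the users gain. Their broader purpose was to trade network performance against signaling. Later work treated two levels with any number of leaders, including the best such number [5], and multi-level hierarchies in multi-carrier systems [6]. To our knowledge the trade-off itself has not been determined. How efficient can a hierarchy with $L$ levels be, and how close does the best hierarchy come to centralized control?

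We answer both questions for large systems with single-user decoding, under the assumptions of Sec. II: unconstrained powers, exact observation of earlier moves, deterministic rules and pure equilibria.

For levels fixed in advance the answer is negative, since the gain vanishes as the spreading factor $N$ grows. It changes if the receiver may choose the next level after seeing the earlier powers. The small gain found in [1] then becomes a reward, which the receiver can withdraw by calling all the remaining users at once. A user's utility is flat at his best response, so a reward $D$ persuades him to lower his power by an amount of order $\sqrt D$. When a whole level does so, the reward available to the preceding level is of order $\sqrt D$. This produces the successive gains $N^{-1},N^{-1/2},N^{-1/4},\dots$ below the critical load. We prove that no hierarchy does better, and we identify the exact limit of the process.

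Several ingredients have antecedents. An authority which adapts the order of moves in order to punish deviations was studied in [7], for machine scheduling. Different continuation equilibria serve as rewards in finitely repeated games [8]. Enforcement by the worst continuation, itself sustained by a later reward, is due to Abreu [9]. The use of second-order deviation gains to build cooperation backward from a deadline is the mechanism of revision games [10]. Aggregative games with an arbitrary fixed sequence of levels are analyzed in [11]. What is new here is the law relating depth to efficiency, the threshold, and the exact limit with its converse.

Sec. II gives the model. Fixed and adaptive levels are studied in Sec. III and Sec. IV. Sec. V contains the results on network energy-efficiency, Sec. VI an example, and Sec. VII concluding remarks. The longer proofs are in the appendices.

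## II. Signal model and the non-cooperative game

### A. Signal model

We use the random CDMA model of [1], with $K$ users, channel gains $h_i\neq0$, rates $R_i$ and noise power $\sigma^2$:

$$\mathrm{SINR}_i=\frac{p_i|h_i|^2}{\sigma^2+\frac1N\sum_{j\ne i}p_j|h_j|^2},\qquad u_i=\frac{R_if(\mathrm{SINR}_i)}{p_i}.\tag{1}$$

We work in the non-saturated regime: $p_i$ ranges over $[0,\infty)$, with $u_i=0$ at $p_i=0$.

The following is assumed throughout. The efficiency function $f:(0,\infty)\to(0,1]$ is increasing and $C^2$. Its elasticity $xf'(x)/f(x)$ has a strictly negative derivative, and its limit at $0$ is larger than $1$ (possibly infinite). This covers the usual choices $(1-e^{-x})^M$ with $M\ge2$ and $e^{-\gamma/x}$ with $\gamma>0$. Since $f$ is bounded, the elasticity equals $1$ at exactly one point $\beta^*$.

### B. Review of the non-cooperative game

Put $n=N/\beta^*$, $\nu=n+1$ and

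$$x_i=\frac{p_i|h_i|^2}{\beta^*\sigma^2},\quad z_i=\frac{\mathrm{SINR}_i}{\beta^*},\quad F(z)=\frac{f(\beta^*z)}{f(\beta^*)},\quad \rho(z)=\frac{F(z)}z,\quad v_i=\frac{F(z_i)}{x_i}.\tag{2}$$

Thus $v_i$ is $u_i$ divided by the best utility of user $i$ on an empty channel. From now on, "power", "SINR" and "utility" mean $x_i$, $z_i$ and $v_i$.

The function $F$ is bounded. The function $\rho$ increases strictly from $0$ to $1$ on $[0,1]$ and then decreases strictly to $0$. With $\chi(z)=zF'(z)/F(z)$ and $\kappa=-\chi'(1)/2>0$,

$$1-\rho(z)\sim\kappa(z-1)^2\qquad(z\to1).\tag{3}$$

For $q\in(0,1]$, let $z_-(q)\le1\le z_+(q)$ be the solutions of $\rho(z)=q$, and let $z_-(0)=0$. By (3) we can fix $c_0\in(0,\frac12]$ such that

$$1-\rho(1-c_0\sqrt D)\le D/4\quad(0\le D\le1),\qquad\text{hence}\quad 1-z_-(q)\ge c_0\sqrt{1-q}.\tag{4}$$

Let $S=1+\frac1n\sum_jx_j$ be the noise rise. We call $r=1/S$ the *margin*. From $z_i=x_i/(S-x_i/n)$ we get

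$$r=1-\frac1\nu\sum_i\omega(z_i),\qquad v_i=\rho(z_i)\Big(1+\frac{z_i}n\Big)r,\qquad\text{where }\omega(z)=\frac{\nu z}{n+z}.\tag{5}$$

Every SINR vector with $r>0$ in (5) comes from exactly one power vector. Since $\omega(z)-1=\frac n{n+z}(z-1)$, the number $\omega(z)$ lies between $1$ and $z$. For $z\le1\le n$ we also have $1-\omega(z)\ge(1-z)/2$.

When $m$ users move simultaneously, each best response is $z_i=1$. An NE therefore exists if and only if $m<\nu$, and it is then unique. Its margin, and its utility for $m=K$, are

$$r_m=1-m/\nu,\qquad v^{\rm NE}=(1+1/n)\,r_K.\tag{6}$$

We call $K/\nu$ the *load*, so that the critical load is $1$.

### C. Hierarchies and information assumptions

*Definition 1 (Hierarchy): A hierarchy calls a nonempty group of users, the first level, who choose their powers simultaneously and irrevocably. As a function of the history it then calls a nonempty group of the remaining users, and so on until all have moved. Its depth is the largest number of levels along any history. It is fixed if its levels do not depend on the powers. An equilibrium is a pure subgame perfect equilibrium of the resulting game.*

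The rule is common knowledge. Each user knows his own channel and the received powers of the earlier levels. The equilibria we construct use only the total received power and one bit per earlier level. For them, depth $L$ costs at most $L-1$ broadcasts, each of one number and one bit.

Suppose that some users have moved, and let $Z=1+\frac1n\sum x_j$, the sum being over these users. Dividing the remaining powers by $Z$ turns the subgame into a game of the same type with fewer users. The SINRs are unchanged, and the margin of this smaller game is $Z/S$. We call it the *continuation margin*. Hierarchies used in subgames are always rescaled in this way. An empty continuation has margin $1$.

Below, $n$ is large, and $c,C$ are positive constants depending only on $f$ and on quantities declared fixed.

## III. A hierarchical game with fixed levels

For $r\in(0,1]$, define

$$H(z,r)=r\rho(z)-\frac{1-r}nF(z),\qquad V(r)=\max_{z\ge0}H(z,r).\tag{7}$$

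Note that $r-1/n\le H(1,r)\le V(r)\le r$. The next lemma applies to all hierarchies.

*Lemma 2:* (INCENTIVES WITHIN ONE LEVEL).

*(a) Suppose that, in an equilibrium, the continuation margin after a level is $r$ on the path, and is at least $r'>0$ whatever this level plays. Then each user $i$ of the level satisfies $H(z_i,r)\ge V(r')$. In particular,*
$$\rho(z_i)\,r\ge r'-1/n.\tag{8}$$

*(b) Take two hierarchies for the same users, with equilibria of margins $r$ (the reward) and $r'$ (the threat). Let $z>0$ and $k\ge1$ satisfy $H(z,r)\ge V(r')$ and $r-k\omega(z)/\nu>0$. Place a level of $k$ new users in front, and prescribe the powers which give them SINR $z$ under the reward. Continue with the reward if all comply, and with the threat otherwise. Then compliance is an equilibrium, with margin $r-k\omega(z)/\nu$. It is the only equilibrium if $k=1$, $H(z,r)>V(r')$, and both continuations have unique equilibria.*

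*Proof:* Rescale so that the level is the first one. Let $Z_{-i}=1+\frac1n\sum x_j$, the sum being over its members other than $i$. If $i$ plays $x$ and the continuation margin is $r$, then $S=(Z_{-i}+x/n)/r$. His SINR and utility are therefore
$$z=\frac{rx}{Z_{-i}+(1-r)x/n},\qquad \frac{F(z)}x=\frac{H(z,r)}{Z_{-i}}.$$
As $x$ varies, $z$ takes all the nonnegative values with $(1-r)z<nr$, and $H\le0$ at the other values. So the best utility against a constant margin $r'$ is $V(r')/Z_{-i}$. For given $x$, the utility increases with the continuation margin. Both statements follow, the new margin being given by (5). ■

Put $\xi=(1-r)/(nr)$, so that $H(z,r)=r\rho(z)(1-\xi z)$. Where $\xi z<1$, the elasticity of this function is $\chi(z)-1/(1-\xi z)$. It is strictly decreasing and positive near $0$. Hence $H(\cdot,r)$ has a unique maximizer $\zeta(r)\in(0,1]$, given by
$$\xi=\frac{1-1/\chi(\zeta)}{\zeta}.$$
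This is the leader's equation of [1], [5]. The right side decreases on $(0,1]$, vanishes at $1$, and has derivative $-2\kappa$ there. So $1-\zeta\sim\xi/(2\kappa)$ as $\xi\to0$. Also $V(r)\le r(1-\xi\zeta)=H(1,r)+r\xi(1-\zeta)$. For $r$ bounded away from $0$, we obtain

$$c\,\frac{1-r}n\le1-\zeta(r)\le\frac Cn,\qquad V(r)\le H(1,r)+\frac C{n^2}.\tag{9}$$

*Proposition 3:* (FIXED LEVELS BRING NO ASYMPTOTIC GAIN). *A fixed hierarchy has at most one equilibrium. It has one if $K<\nu$ or if all its levels are singletons. The equilibrium margin is $(1-K/\nu)^++o(1)$ as $N\to\infty$, uniformly in $K$ and in the hierarchy. If $K/\nu\le\bar\alpha$ for a fixed $\bar\alpha<1$, the margin lies in $[r_K,r_K+C/n]$, and $v_i\le v^{\rm NE}+C/n$ for all $i$.*

*Proof:* By induction on the depth, the continuation margin $r$ does not depend on the powers of the first level. Its $k$ members must therefore all have SINR $\zeta(r)$, which is possible exactly when $r-k\omega(\zeta(r))/\nu>0$. For $k=1$ this reads $(1-r)\zeta(r)<nr$, which holds. Since $\zeta\le1$, it also holds when $K<\nu$, and any equilibrium margin is at least $1-K/\nu$.

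Fix $\mu>0$. If the margin is at least $\mu$, so are all the continuation margins. By (9), all the SINRs are then at least $1-C/n$. The margin is thus at most $1-(1-C/n)K/\nu\le(1-K/\nu)^++C/n$. The remaining claims follow from this and (5). ■

## IV. A hierarchical game with adaptive levels

The *excess* of an equilibrium with $m<\nu$ users is its margin minus $r_m$. We now use the NE as the threat in Lemma 2(b).

*Lemma 4:* (AMPLIFICATION). *Fix $\bar\alpha<1$ and let $m+k\le\bar\alpha\nu$. Take as reward an equilibrium with $m$ users and excess at least $D\ge n^{-3/2}$, and as threat their NE. For large $n$, the SINR $z=1-c_0\sqrt D$ satisfies the conditions of Lemma 2(b) strictly. Adding $k$ users at this SINR increases the excess by at least $kc_0\sqrt D/(2\nu)$.*

*Proof:* Let $r\ge r_m+D$ be the margin of the reward. By (4), (9) and $F(z)\le1$,
$$H(z,r)\ge r-\frac D4-\frac{1-r_m}n\ge H(1,r_m)+\frac{3D}4>V(r_m).$$
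The excess increases by $k(1-\omega(z))/\nu\ge k(1-z)/(2\nu)$. In particular, the new margin is positive. ■

*Theorem 5:* (GAIN OF $L$ LEVELS). *Fix $0<\underline\alpha\le\bar\alpha<1$. There are $c,C,N_0>0$ such that the following holds for all $N\ge N_0$, all loads in $[\underline\alpha,\bar\alpha]$ and all $L\ge2$.*

*(a) In every equilibrium of every hierarchy of depth at most $L$, every user has*
$$v_i\le v^{\rm NE}+C\,N^{-2^{2-L}}.$$

*(b) Some hierarchy of depth at most $L$ has an equilibrium in which every user has*
$$v_i\ge v^{\rm NE}+c\,N^{-2^{2-L}}.$$
*Its excess is at least $cN^{-2^{2-L}}$ and its SINRs lie in $[\frac12,1]$.*

*Proof:* Put $\lambda_\ell=n^{-2^{2-\ell}}$, so that $\lambda_2=1/n$ and $\lambda_{\ell+1}=\sqrt{\lambda_\ell}$. The ratio of $\lambda_\ell$ to $N^{-2^{2-\ell}}$ lies between $1$ and $\beta^*$.

(a) Let $\Delta_\ell=1/n+\sup|r-r_m|$, the supremum being over all equilibria with $m\le\bar\alpha\nu$ users and depth at most $\ell$. A hierarchy of depth at most $2$ is fixed, so $\Delta_2\le C/n$ by Prop. 3.

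Suppose that $\Delta_\ell\le(1-\bar\alpha)/4$. Consider a level of any size, followed by $m\le\bar\alpha\nu$ users in at most $\ell$ levels. By (8), its members satisfy
$$\rho(z_i)\ge\frac{r_m-\Delta_\ell}{r_m+\Delta_\ell}\ge1-\frac{2\Delta_\ell}{1-\bar\alpha}\ge\frac12 .$$
By (3), this gives
$$|\omega(z_i)-1|\le|z_i-1|\le C\sqrt{\Delta_\ell}.\tag{10}$$
Hence $\Delta_{\ell+1}\le\Delta_\ell+C\sqrt{\Delta_\ell}$. If instead $\Delta_\ell>(1-\bar\alpha)/4$, we use $\Delta_{\ell+1}\le2$.

In both cases $\Delta_{\ell+1}\le C_1\sqrt{\Delta_\ell}$, for a constant $C_1$ which we may choose so that $\Delta_2\le C_1^2\lambda_2$. By induction, $\Delta_\ell\le C_1^2\lambda_\ell$. Finally, (5) gives $v_i\le r+C/n\le r_K+\Delta_L+C/n$.

(b) Let $L_n=2+\lceil\log_2\log_2n\rceil$. Since $\lambda_{L_n}\ge\frac12$, it suffices to treat $L\le L_n$, in which case $2^L\le8\log_2n$.

Number the levels from the last to move to the first. Give level $\ell<L$ the size $k_\ell=\lfloor2^{\ell-L-1}K\rfloor$, and put all the other users in level $L$. For large $n$ and all $\ell\le L$,
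$$k_\ell/\nu\ge2^{\ell-L-2}\underline\alpha.$$
Let $D_\ell=\theta\,4^{\ell-L}\lambda_\ell$, where $\theta\le1$ is a small constant. This sequence increases, and $D_2\ge\theta/(4n\log_2^2n)\ge n^{-3/2}$ for large $n$. We construct an equilibrium of levels $1,\dots,\ell$ with excess at least $D_\ell$.

For $\ell=2$, take the fixed hierarchy. By (9) its excess is at least $ck_1k_2/(\nu^2n)$, which is at least $D_2$ when $\theta$ is small.

Given the equilibrium for $\ell$, add level $\ell+1$ by Lemma 4 with $D=D_\ell$. If $\sqrt\theta\le c_0\underline\alpha/16$, the new excess is at least
$$2^{\ell-L-1}\underline\alpha\cdot\frac{c_0}2\sqrt{D_\ell}=\frac{c_0\underline\alpha}{16\sqrt\theta}\,D_{\ell+1}\ge D_{\ell+1}.$$

The final margin $r$ is at least $r_K+D_L$. All the SINRs lie in $[1-c_0\sqrt{D_L},1]$; for level $2$ this follows from (9). By (5),
$$v_i=\Big(1+\frac1n\Big)r-r\Big[(1-\rho(z_i))\Big(1+\frac{z_i}n\Big)+\frac{1-z_i}n\Big].$$
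By (4) and $D_L\ge n^{-3/2}$, the bracket is at most $D_L/2$ for large $n$. Thus $v_i\ge v^{\rm NE}+\theta\lambda_L/2$. ■

The constants do not depend on $L$. A gain bounded away from zero therefore requires $\log_2\log N-O(1)$ levels, and this many suffice. The rule which achieves it is simple: call the levels in turn, and after the first deviation call everybody who is left.

## V. Network energy-efficiency analysis

We now let $N\to\infty$ with $K/\nu\to\alpha\in(0,\infty)$, and study the welfare $W=\frac1K\sum_iv_i$. When the weights $R_i|h_i|^2$ are equal, $W$ is proportional to the social welfare of [1]. It is proportional to the expected social welfare when the weights have equal means and the hierarchy and its equilibrium are chosen independently of the channels.

### A. The best achievable welfare

Let $b(t)$ and $a(t)$ stand for the largest and smallest margins which the last $t\nu$ users can be made to leave. A user placed before them accepts any SINR with $\rho(z)\ge q(t)=a(t)/b(t)$. This suggests obtaining $b$ by always requesting the lowest acceptable SINR. To obtain $a$, one does the same up to some $s$, and then asks one large level for the highest acceptable SINR. We are led to the following system.

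*Proposition 6:* (THE EXTREME MARGINS). *There are a unique $\tau>0$ and a unique continuous nonincreasing function $q$ on $[0,\tau]$, with $q(0)=1$, $q(\tau)=0$ and $0<q<1$ in between, such that the functions*
$$b(t)=1-\int_0^tz_-(q(s))\,ds,\qquad a(t)=q(t)\,b(t)\tag{11}$$
*satisfy $b(\tau)>0$ and*
$$a(t)=\min_{0\le s\le t}\big\{b(s)-(t-s)\,z_+(q(s))\big\}\qquad(0\le t<\tau).\tag{12}$$

Existence is proven in Appendix A and uniqueness in Appendix B. We set $a(t)=0$ for $t\ge\tau$.

A *profile* is a piecewise continuous function $z:[0,\alpha]\to(0,1]$, bounded away from $0$, for which $r_z(t)=1-\int_0^tz$ stays positive. Here $z(t)$ is the SINR of the user ranked $t\nu$ from the end. The value of a profile is
$$\Phi_\alpha(z)=r_z(\alpha)\cdot\frac1\alpha\int_0^\alpha\rho(z(t))\,dt .$$
We say that a function $\pi$ *enforces* $z$ if
$$\rho(z(t))\,r_z(t)\ge\pi(t)\qquad\text{for all }t\in[0,\alpha].$$
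Let $W^{\rm C}(\alpha)$, $W^{\rm H}(\alpha)$ and $W^{\rm U}(\alpha)$ be the suprema of $\Phi_\alpha$ over all profiles, over those enforced by $a$, and over those enforced by $(1-t)^+$, respectively.

Given a power vector and a numbering of the users, put $\tilde z(t)=\min(z_k,1)$ on $[(k-1)/\nu,k/\nu)$. By (5),
$$W\le\Phi_{K/\nu}(\tilde z)+C/n.\tag{13}$$
Conversely, sampling a profile $z$ gives power vectors whose welfare tends to $\Phi_\alpha(z)$. Hence $W^{\rm C}$ is the limit of the centralized optimum over all power vectors.

*Theorem 7:* (SHARP THRESHOLD AND EXACT LIMIT). *Let $W_{N,K,L}$ be the supremum of $W$ over all equilibria of all hierarchies of depth at most $L$, or $0$ if there is no such equilibrium. Let $N\to\infty$ and $K/\nu\to\alpha\in(0,\infty)$. Then*
$$W_{N,K,L}\to\begin{cases}(1-\alpha)^+&\text{if }L-\log_2\log N\to-\infty,\\[2pt] W^{\rm H}(\alpha)&\text{if }L-\log_2\log N\to+\infty.\end{cases}$$

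The proof is in Appendix B. The second case includes $L=K$, which is no restriction on the depth. Slightly more than $\log_2\log N$ broadcasts thus achieve, in the limit, all the welfare that any hierarchy can achieve.

### B. Hierarchies with a unique equilibrium

Theorem 7 concerns the best equilibrium. A level with several users can have other equilibria, since a user who expects another to deviate has no reason to comply. Calling the users one at a time removes this difficulty.

*Theorem 8:* (WELFARE AT A UNIQUE EQUILIBRIUM). *Let $N\to\infty$ and $K/\nu\to\alpha\in(0,\infty)$. There are hierarchies of depth at most $K$, each having exactly one equilibrium, with $\liminf W\ge W^{\rm U}(\alpha)$.*

*Proof:* Fix a profile $z$ enforced by $(1-t)^+$, and $0<\epsilon<\min(\alpha,r_z(\alpha)/2)$. Put $m_0=\lfloor\epsilon\nu\rfloor$.

Start from a fixed hierarchy with two levels of size $\lfloor m_0/3\rfloor$. Its equilibrium is unique and, by (9), has excess at least $c/n$. Add users one at a time by Lemma 4, with $D$ equal to the current excess, until there are $m_0$ users. Each step increases $D$ by at least $c_0\sqrt D/(2\nu)$. As $\nu\sqrt D\to\infty$, it increases $\sqrt D$ by at least $c_0/(5\nu)$. For large $n$ we reach a unique equilibrium with margin at least $1-\epsilon+\delta$, where $\delta=(c_0\epsilon/16)^2$.

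Add the remaining users one at a time. User $j=0,1,\dots$ is prescribed the SINR $z(s)$, where $s=j/\nu$. His threat is the fixed hierarchy of singletons. By Prop. 3, it has a unique equilibrium, with margin $(1-\epsilon-s)^++o(1)$. His reward has margin $r\ge r_z(s)-\epsilon+\delta-o(1)$, so that
$$H(z(s),r)\ge\max\{1-\epsilon-s+\delta,\ \epsilon\,\rho(\inf z)\}-o(1).$$
All the error terms are uniform in $j$. For large $n$, Lemma 2(b) therefore applies with strict inequality at every step, and the equilibrium remains unique.

By (5), $\liminf W\ge\Phi_\alpha(z)-C\epsilon$, with $C$ depending only on $\alpha$. A diagonal choice of $z$ and $\epsilon$ completes the proof. ■

### C. Comparison with centralized control

*Proposition 9:* (WHAT HIERARCHY RECOVERS).

*(a) For every $\alpha>0$, we have $(1-\alpha)^+<W^{\rm U}(\alpha)\le W^{\rm H}(\alpha)<W^{\rm C}(\alpha)$.*

*(b) There is $c>0$, depending only on $f$, such that $W^{\rm U}(\alpha)\ge c\,W^{\rm C}(\alpha)$ for all $\alpha>0$.*

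*(c) As $\alpha\to0$, we have $W^{\rm C}(\alpha)-(1-\alpha)\sim\alpha^2/(4\kappa)$, and*
$$\frac{W^{\rm H}(\alpha)-(1-\alpha)}{W^{\rm C}(\alpha)-(1-\alpha)}\to\frac34,\qquad\frac{W^{\rm U}(\alpha)-(1-\alpha)}{W^{\rm C}(\alpha)-(1-\alpha)}\to\frac23 .$$

The proof is in Appendix C. By (a), no hierarchy in the sense of Definition 1 matches centralized control in a large system. By (b), adaptive hierarchies do prevent the collapse at loads $\alpha\ge1$, where the welfare of fixed hierarchies tends to zero.

## VI. A numerical example

Take $f(x)=e^{-\gamma/x}$, for which $\rho(z)=e^{1-1/z}/z$. The concave envelope $\hat\rho$ of $\rho$ on $[0,1]$ equals $4z/e$ on $[0,\frac12]$ and $\rho$ on $[\frac12,1]$. Maximizing $\hat\rho(z)(1-\alpha z)$ gives $W^{\rm C}=e^{-\alpha}$ for $\alpha\le1$, and $W^{\rm C}=1/(e\alpha)$ for $\alpha\ge1$.

Consider $z(t)=1/(1+t)$ on $[0,1]$. It has $\rho(z(t))=(1+t)e^{-t}$ and $r_z(t)=1-\ln(1+t)$. The derivative of their product is $-e^{-t}(1+t\,r_z(t))\ge-1$, so $1-t$ enforces $z$. Beyond $t=1$, continue with an arbitrarily small constant. With $s=\min(\alpha,1)$, we obtain
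$$W^{\rm U}(\alpha)\ge\frac{\big(2-(2+s)e^{-s}\big)\big(1-\ln(1+s)\big)}\alpha .$$

| Load $\alpha$ | 0.5 | 0.8 | 1 | 2 |
|---|---|---|---|---|
| Any fixed hierarchy | 0.500 | 0.200 | 0 | 0 |
| Adaptive, unique equilibrium (lower bound) | 0.575 | 0.382 | 0.275 | 0.137 |
| Centralized optimum | 0.607 | 0.449 | 0.368 | 0.184 |

The ratio of this lower bound to $W^{\rm C}$ is $\frac{2e^s-2-s}{s}\,(1-\ln(1+s))$. The first factor has logarithmic derivative at most $1$, as its power series shows. The second has logarithmic derivative at most $-1$. The ratio is therefore smallest at $s=1$, where it equals $(2e-3)(1-\ln2)>0.74$. For this efficiency function, a unique equilibrium attains more than 74% of the centralized welfare at every load, in the large-system limit.

## VII. Conclusion

In a large system, the value of a hierarchy comes from the receiver's freedom to change it. Below the critical load, each level beyond the second takes the square root of the best gain, up to constants. About $\log_2\log N$ levels exhaust what hierarchy can do, and the resulting welfare lies strictly between the non-cooperative and centralized values.

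Our constructions rely on exact measurement of the received powers and on the absence of power limits. Noisy measurements, saturation and randomized rules are not covered. We also leave open whether a unique equilibrium can reach $W^{\rm H}$, and how many levels uniqueness requires.

## Appendix A
## Existence in Proposition 6

Fix an integer $J\ge2$, and let $q_j=1-j/J$. Start from $t_0=0$ and $A(0)=B(0)=1$. For $j=1,\dots,J-1$ and $t\ge t_{j-1}$, set $Q(t)=q_j$ and
$$B(t)=B(t_{j-1})-(t-t_{j-1})z_-(q_j),\qquad A(t)=\min_{1\le i\le j}\{B(t_{i-1})-(t-t_{i-1})z_+(q_i)\},$$
until the first time $t_j$ at which $P=A/B$ equals $q_j$.

We have $A'\le-1<B'<0$. So $B-A$ is increasing and positive for $t>0$, the ratio $P$ decreases, and each $t_j$ exists and is less than $1$. On $[0,t_{J-1})$ we have $Q\le P\le Q+1/J$ and
$$A(t)=\min_{s\le t}\{B(s)-(t-s)z_+(Q(s))\},$$
because the expression in braces increases with $s$ wherever $Q$ is constant. By (4),
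$$(B-A)'\ge1-z_-(Q)\ge c_0\sqrt{1-P}\ge c_0\sqrt{B-A}.$$
Thus $B-A\ge c_0^2t^2/4$. Hence $B\ge\max(1-t,c_0^2t^2/4)\ge b_0$, for some $b_0>0$ independent of $J$.

Extend $P$ to $[0,1]$ by the constant $1/J$. Before $t_{J-1}$ we have $|P'|\le z_+(Q)/b_0$. These monotone functions are thus uniformly Lipschitz wherever they are bounded away from $0$, and so they are equicontinuous. A subsequence converges uniformly to a continuous nonincreasing $q$, with $q(0)=1$ and $q(1)=0$.

Let $\tau$ be the first zero of $q$. Passing to the limit on compact subsets of $[0,\tau)$ gives (11), (12), $b\ge b_0$ and
$$1-q(t)\ge c_0^2t^2/4.\tag{14}$$
This proves existence. ■

## Appendix B
## Proof of Theorem 7 and uniqueness in Proposition 6

Until part 5, $(q,a,b)$ is any solution of the system in Prop. 6.

**1. Elementary properties.** Write $g_s(t)=b(s)-(t-s)z_+(q(s))$. For $t<s<\tau$ we have $g_s(t)\ge b(t)=g_t(t)$, so the minimum in (12) may be taken over all $s\in[0,\tau)$. Hence $a$ is concave on $[0,\tau]$, and $a(t)+t$ is nonincreasing there. Also, $b(t)+t$ is strictly increasing.

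For $0<s<t$,
$$g_s(t)\le1-t+s\,(1-z_-(q(s)))-(t-s)(z_+(q(s))-1).$$
By (3), this is less than $1-t$ when $s$ is small. Therefore
$$a(t)<1-t<b(t)\qquad(0<t\le\tau),\tag{15}$$
and in particular $\tau<1$.

**2. Bounds on all equilibrium margins.** Fix $\epsilon\in(0,\tau)$. On $[0,\tau-\epsilon)$, put $A(t)=a(t+\epsilon)+\epsilon$ and $B(t)=b(t+\epsilon)+\epsilon$. We claim that, for large $n$,
$$\text{every equilibrium of load }t<\tau-\epsilon\text{ has its margin in }[A(t),B(t)].\tag{16}$$

We use induction on the number of users. With no users the claim holds by (15). Otherwise, let $s<t$ be the load remaining after the first level, and let $r$ be the continuation margin on the path. By induction all continuation margins lie in $[A(s),B(s)]$. If $1/n\le(1-q(\epsilon))\epsilon$, then (8) gives, for the users of the first level,
$$\rho(z_i)\,r\ge A(s)-1/n\ge q(s+\epsilon)B(s).\tag{17}$$
Hence $\rho(z_i)\ge q(s+\epsilon)$. The margin is then at most $B(s)-(t-s)z_-(q(s+\epsilon))\le B(t)$.

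For the lower bound, let $z=\max(1,\max_iz_i)$. The margin is at least $r-(t-s)z$. There are two cases.

*Case $\rho(z)>1-1/(n\epsilon)$.* By concavity and (15), all slopes of $A$ are at most $-(1-a(\epsilon))/\epsilon<-1$. For large $n$ we have $z\le(1-a(\epsilon))/\epsilon$. So $r-(t-s)z\ge A(s)-(t-s)z\ge A(t)$.

*Case $\rho(z)\le1-1/(n\epsilon)$.* Here $z>1$, so $z$ is one of the $z_i$. Thus $z=z_+(q(s'))$ for some $s'\le s+\epsilon$. The function
$$\psi(y)=\frac{a(y)}{\rho(z)}-(t+\epsilon-y)z$$
is concave on $[s',t+\epsilon]$. Its endpoint values are $g_{s'}(t+\epsilon)$ and $a(t+\epsilon)/\rho(z)$, both at least $a(t+\epsilon)$. By (17),
$$r-(t-s)z\ge\psi(s+\epsilon)+\frac{\epsilon-1/n}{\rho(z)}\ge a(t+\epsilon)+\epsilon=A(t).$$
This proves (16).

**3. No hierarchy exceeds $W^{\rm H}$.** Take $\epsilon<\min(\alpha,\tau)$ and any equilibrium with $K$ users. Number the users from the last level on the path to the first, and form $\tilde z$ as in (13). It is positive, because every user can secure a positive utility. At each boundary $s$ between levels, the continuation margin is at most $r_{\tilde z}(s)$.

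Let $t<\tau-\epsilon$ belong to the level which starts at $s$. By (17) and part 1,
$$\rho(\tilde z(t))\,r_{\tilde z}(t)\ge A(s)-\frac1n-(t-s)\ge a(t+\epsilon)+\epsilon-\frac1n.\tag{18}$$

If $r_{\tilde z}(K/\nu)\le\epsilon$, then $W\le\epsilon+C/n$. Otherwise, define $z(t)=z_-(q(t))$ on $[0,\epsilon)$ and $z(t)=\tilde z(t-\epsilon)$ on $[\epsilon,\alpha]$. For large $n$, (15) gives
$$r_z(t+\epsilon)=r_{\tilde z}(t)-(1-b(\epsilon))\ge r_{\tilde z}(t)-\epsilon+1/n .$$
So $z$ is a profile, and by (11) and (18) it is enforced by $a$. Its value is at least $\Phi_{K/\nu}(\tilde z)-C\epsilon$, with $C$ depending only on $\alpha$. Using (13) and letting $\epsilon\to0$, we get $\limsup W_{N,K,K}\le W^{\rm H}(\alpha)$.

**4. Reaching $W^{\rm H}$ with few levels.** Fix $\epsilon>0$ smaller than $\alpha$, $1-\tau$ and $b(\tau)/2$. Put $m(t)=\lfloor tK/\alpha\rfloor$.

Apply Theorem 5(b) to $m(\epsilon)$ users, with the depth $L_n$ defined in its proof. Every subsequence has a further subsequence along which the resulting margin converges to some $1-\eta$, with $\epsilon/2\le\eta<\epsilon$. It suffices to work along such a subsequence. Put $\delta=\epsilon-\eta$ and $\mu=\delta\eta/4$.

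For $t\ge0$ and $r>0$, call $(t,r)$ *attainable* if, for some integer $d$, there are equilibria with $m(\epsilon+t)$ users and depth at most $L_n+d$ whose margins tend to $r$. Let $\hat a(t)$ be the infimum of these $r$.

The pair $(0,1-\eta)$ is attainable. So is $(t,1-\epsilon-t)$ for $t<1-\epsilon$, by the NE. Lemma 2(b) gives the following rule.

(E) *If $(s,r)$ is attainable, $t>s$, $\rho(z)r>\hat a(s)$ and $r-(t-s)z>0$, then $(t,r-(t-s)z)$ is attainable by adding one level at SINR $z$.*

Call $s$ *good* if $\hat a(s)\le(a(s)-\eta)^+$.

*Step 1: slack in the incentives.* Let $s$ be good, let $\max(1-s,2\epsilon)\le r\le1$, and let $z>0$ satisfy $\rho(z)r\ge a(s)$. We claim that
$$\rho(z)(r-\eta-\mu)>\hat a(s).\tag{19}$$
If $\rho(z)\ge1-\delta/2$, the left side exceeds $r-\epsilon\ge\max(1-\epsilon-s,\epsilon)$. This suffices, because $\hat a(s)\le1-\epsilon-s$ for $s<1-\epsilon$, while $\hat a(s)=0$ for good $s\ge1-\epsilon>\tau$.

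If $\rho(z)<1-\delta/2$, the left side is positive and at least $a(s)-(1-\delta/2)\eta-\mu>a(s)-\eta$. This proves (19).

*Step 2: following a profile.* Suppose that all points of $[0,T]$ are good. Let $z$ be a profile on $[0,T]$, enforced by $a$, with $r_z(T)\ge2\epsilon$. Take a fine finite grid on $[0,T]$. Starting from $(0,1-\eta)$, add one level per cell, with SINR equal to the value of $z$ at the left endpoint.

The Riemann sums converge uniformly. For a fine enough grid, the successive limiting margins therefore stay within $\mu$ of $r_z-\eta$. By (19), rule (E) applies at each step. So $(T,r)$ is attainable for values of $r$ arbitrarily close to $r_z(T)-\eta$.

*Step 3: every $t\ge0$ is good.* Let $T_1\in(0,\tau)$ satisfy $a(T_1)=\eta$. Some interval $[0,T_0]$, with $0<T_0<T_1$, is good, because $1-\epsilon-t\le a(t)-\eta$ for small $t$.

For $t\in[T_0,T_1]$, let $s$ attain the minimum in (12). By (15), $s>0$. Moreover,
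$$(t-s)\,z_+(q(T_1))\ge b(s)-a(t)\ge b(t)-a(t)\ge b(T_0)-a(T_0)>0.$$
So $t-s$ is bounded below by a positive constant. By induction over intervals of this length, it is enough to show that $t$ is good when $[0,s]$ is good.

Apply Step 2 to the profile $z_-\circ q$ on $[0,s]$. It gives attainable pairs $(s,r)$ with $r$ arbitrarily close to $b(s)-\eta$. By (19), we may then add a level at any SINR $z\in[1,z_+(q(s)))$. The resulting margin at $t$ is arbitrarily close to
$$b(s)-\eta-(t-s)z>a(t)-\eta\ge0.$$
Letting $z\uparrow z_+(q(s))$ shows that $t$ is good.

In particular, $\hat a(T_1)=0$. For $t>T_1$, take an attainable $(T_1,r)$ with $r$ arbitrarily small, and apply (E) with $z=r/(2(t-T_1))$. This gives $\hat a(t)=0$.

*Step 4: conclusion.* Let $z$ be a profile on $[0,\alpha]$ enforced by $a$, and choose $\epsilon\le r_z(\alpha)/2$. Step 2 on $[0,\alpha-\epsilon]$ gives equilibria with exactly $K$ users and depth at most $L_n+d$, where $d$ does not depend on $n$. By (5), for a fine grid their welfare is eventually at least $\Phi_\alpha(z)-C\epsilon$, with $C$ depending only on $\alpha$.

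If $L-\log_2\log N\to+\infty$, then eventually $L\ge L_n+d$. Together with part 3, this proves the second case of Theorem 7.

**5. Uniqueness of the solution.** Take two solutions, indexed by $1$ and $2$, and let $t<\min(\tau_1,\tau_2)$. Let $z$ be a profile on $[0,t]$ enforced by $a_1$.

For small $\epsilon$, Steps 2 and 3 for solution $1$ give equilibria of limiting load $t+\epsilon$ with limiting margin at most $a_1(t)$. They give others with limiting margin at least $r_z(t)-\epsilon$. By (16) for solution $2$, all these limits lie in $[a_2(t+2\epsilon)+\epsilon,\ b_2(t+2\epsilon)+\epsilon]$.

Letting $\epsilon\to0$ gives $a_1(t)\ge a_2(t)$ and $r_z(t)\le b_2(t)$. The choice $z=z_-\circ q_1$ gives $b_1(t)\le b_2(t)$. By symmetry and continuity, the two solutions coincide.

We have also shown that every profile enforced by $a$ satisfies $r_z\le b$ before $\tau$. Consequently,
$$z(t)\ge z_-(q(t))\qquad(t<\tau).\tag{20}$$

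**6. Too few levels.** Suppose that $L-\log_2\log N\to-\infty$. For the upper bounds we may assume $L\ge2$, and then $\lambda_L\to0$. For $\alpha<1$, Theorem 5(a) and the NE give the limit $1-\alpha$.

For $\alpha\ge1$, fix $\bar\alpha<1$. By (10), every level followed by at most $\bar\alpha\nu$ users has SINRs $1+o(1)$, uniformly. These levels contain at least $\bar\alpha\nu$ users in total. By (5), $W\le1-\bar\alpha+o(1)$. Let $\bar\alpha\uparrow1$. ■

## Appendix C
## Proof of Proposition 9

*Lower bounds in (a) and (b).* Let $c=c_0^2$, and take $z(t)=1-ct$ on $[0,1]$. By (4), $1-\rho(z(t))\le ct^2/4$. Therefore
$$\rho(z(t))\,r_z(t)\ge1-t+ct^2/4 .$$
For $\alpha\le1$, this gives $W^{\rm U}\ge1-\alpha+c\alpha^2/4$. For $\alpha\ge1$, continuing with an arbitrarily small constant gives $W^{\rm U}\ge c/(4\alpha)$. This proves the first inequality of (a). It also proves (b) for $\alpha\le2$, since $W^{\rm C}\le1$.

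For $\alpha\ge2$, put $\theta=r_z(1)=c/2$. Given any profile $y$ on $[0,\alpha]$, continue $z$ by $z(1+\theta t)=y(t)$ for $0<t\le\alpha$, and then by a small constant. As this constant tends to $0$, the final margin tends to $\theta r_y(\alpha)$. Also $\int\rho(z)\ge\theta\int\rho(y)$. Hence $W^{\rm U}\ge\theta^2W^{\rm C}$.

*Remaining inequalities in (a).* By (15), $W^{\rm U}\le W^{\rm H}$.

Take a small $\delta>0$, and $0<\mu<\min(\alpha,\tau)$ with $z_-(q(\mu))\ge1-\delta$. Let $z$ be enforced by $a$ and have value at least $W^{\rm H}/2$. By (20), $z\ge1-\delta$ on $[0,\mu]$. Replace it there by $1-2\delta$. The final margin rises by at least $\mu\delta$. The average of $\rho(z)$, which was at least $W^{\rm H}/2$, falls by at most $C\mu\delta^2/\alpha$. For small $\delta$, the value rises by a positive amount independent of $z$. Thus $W^{\rm C}>W^{\rm H}$.

*Part (c).* Write $y=1-z$ and $\Lambda(y)=1-\rho(1-y)$, and let $\langle\cdot\rangle$ denote the average over $[0,\alpha]$. Then
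$$\Phi_\alpha(z)-(1-\alpha)=\alpha\langle y\rangle-(1-\alpha+\alpha\langle y\rangle)\langle\Lambda(y)\rangle .$$
This is at most $\max_{0\le y\le1}[\alpha y-(1-\alpha)\Lambda(y)]$, which is $\alpha^2/(4\kappa)+o(\alpha^2)$ by (3). If $y=O(\alpha)$ uniformly, it equals
$$\frac{\alpha^2}{4\kappa}\Big[1-\big\langle(1-2\kappa y/\alpha)^2\big\rangle\Big]+o(\alpha^2).\tag{21}$$
The constant $y=\alpha/(2\kappa)$ gives the statement on $W^{\rm C}$.

For each of the two constraints, we find below a number $k\ge1/(2\kappa)$ with two properties as $\alpha\to0$. Every enforced profile has $y(t)\le(1+o(1))kt$, and continuous enforced profiles attain this bound asymptotically.

Such a profile remains enforced if it is held constant once $y$ reaches $\alpha/(2\kappa)$, because $\pi(t)+t$ is nonincreasing on $[0,\alpha]$ for both constraints. The best value of the bracket in (21) therefore tends to
$$1-\int_0^1\big((1-2\kappa ks)^+\big)^2ds=1-\frac1{6\kappa k}.\tag{22}$$

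*The constraint $1-t$.* With $Y(t)=\int_0^ty$, the constraint reads $\Lambda(y)r_z\le Y$. Since $Y\le\alpha$, it forces $y\to0$ uniformly, and so $\kappa y^2\le(1+o(1))Y$. Integrating gives $\sqrt{Y(t)}\le(1+o(1))t/(2\sqrt\kappa)$, and hence $y(t)\le(1+o(1))t/(2\kappa)$. Conversely, $y=k't$ is enforced for small $\alpha$ whenever $0<k'<1/(2\kappa)$. So $k=1/(2\kappa)$, and (22) equals $2/3$.

*The constraint $a$.* Let $w(t)=1-z_-(q(t))$. By (20), every enforced profile has $y\le w$, and $y=w$ is enforced. As $t\to0$, (3) gives $z_+(q(t))-1\sim w(t)$ and $b(t)-a(t)\sim\kappa w(t)^2$. So (12) becomes
$$\kappa\,w(t)^2=(1+o(1))\max_{0\le s\le t}\Big[(t-s)w(s)+\int_s^tw\Big].\tag{23}$$

Let $\underline k$ and $\bar k$ be the lower and upper limits of $w(t)/t$ at $0$. By (4) and (14), $\underline k>0$. The maximum in (23) is at most $2tw(t)$, so $\bar k<\infty$.

This maximum is monotone in the function $w$. For $w(s)=k's$ it equals $\frac23k't^2$, attained at $s=t/3$. Hence $\kappa\bar k^2\le\frac23\bar k$ and $\kappa\underline k^2\ge\frac23\underline k$. So $\underline k=\bar k=2/(3\kappa)$, and (22) equals $3/4$. ■
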